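Claude

*Autonomous unpublished manuscript*

**Summary:** A separable convex quadratic function is minimized exactly, in strongly polynomial time, under linear equations and nonnegativity constraints whose matrix is totally unimodular or has at most two nonzero entries in each column. The result is applied to the inverse power problem with exponent one and several resources.

# SEPARABLE CONVEX QUADRATIC PROGRAMMING IS STRONGLY POLYNOMIAL ON GENERALIZED NETWORKS AND TOTALLY UNIMODULAR SYSTEMS

## §1. Introduction.

R. M. Thrall (*Some Results in Nonlinear Programming, Part II*, RAND RM-935) minimizes a sum of convex functions over a simplex. He finds the optimal face among $2^n$ candidates by examining only $n$ of them, whatever the numerical data may be. We seek a guarantee of this kind when his single constraint is replaced by many. The problem is

$$\text{minimize } \sum_{j=1}^n\left(\tfrac12 q_jx_j^2+c_jx_j\right)\quad\text{subject to } Ax=b,\ x\ge0, \tag{1}$$

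where $q_j\ge0$ and $A$ is an $m\times n$ matrix. An algorithm is *strongly polynomial* if its number of arithmetic operations and comparisons is polynomial in $m,n$, and if on rational input all its numbers have polynomial length.

We give one algorithm which solves (1) exactly whenever an optimum exists, and prove two bounds for it.

* It is strongly polynomial if each column of $A$ has at most two nonzero entries, of any size and sign (Theorem 3). This is the minimum cost flow problem with gains and separable convex quadratic costs. The same result follows for two variables per inequality (Corollary 1).
* For every $A$, its number of operations is polynomial in $m$, $n$ and the logarithm of the circuit imbalance of $A$, independently of $b$, $c$ and $q$ (Theorem 2). In particular it is strongly polynomial if $A$ is totally unimodular.

For linear objectives, the first result is due to Dadush, Koh, Natura, Olver and Végh (STOC 2024). The second is due to Tardos (*Oper. Res.* 34, 1986), Vavasis and Ye (*Math. Program.* 74, 1996), and Dadush, Huiberts, Natura and Végh (STOC 2020).

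For quadratic objectives, Megiddo and Tamir (*Oper. Res. Lett.* 13, 1993) treated a fixed number of constraints, and Végh (*SIAM J. Comput.* 45, 2016) treated networks without gains. The bound of Granot and Skorin-Kapov (*Math. Program.* 46, 1990) depends on the quadratic coefficients. That of Hochbaum and Shanthikumar (*J. ACM* 37, 1990) depends on the right-hand side and the accuracy. To my knowledge both results above are new. Hochbaum (*Math. Oper. Res.* 19, 1994) has shown that no such result holds for general convex costs, even on a simplex.

Allamigeon, Dadush, Loho, Natura and Végh (FOCS 2022) bounded the work of linear programming by the number of pieces in a rough approximation to the central path. We follow that plan. Counting the pieces by dominating walks and their bottleneck arcs is the idea of Dadush, Koh, Natura, Olver and Végh, and Lemma 4 extends their argument. Our short step is the usual infeasible Newton step (Y. Zhang, *SIAM J. Optim.* 4, 1994).

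In the quadratic case a coordinate of the path can behave like $\sqrt\mu$, as well as like $1$ or $\mu$ (Monteiro and Tsuchiya, *Math. Oper. Res.* 21, 1996), so straight long steps do not suffice. The new ingredient is a graph read from a basis tableau. It supplies a curved long step and a way to keep the numbers short, and it lets us avoid square roots. The degrees of the polynomial bounds are large and have not been optimized.

## §2. Notation and Algebraic Preliminaries.

Products and quotients of vectors are componentwise, $e$ is a vector of ones, and $\|\cdot\|$ is the maximum norm. Two positive numbers are *within a factor* $G$ if their ratio lies in $[1/G,G]$. Put $Q=\operatorname{diag}(q)$ and

$$N=100n^2,\qquad \sigma=N^{-5},\qquad \delta=N^{-7}. \tag{2}$$

A vector $x$ is optimal for (1) if and only if, for some $s$ and $y$,

$$Ax=b,\quad s=Qx+c-A^Ty,\quad x,s\ge0,\quad x\cdot s=0. \tag{3}$$

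In §§2–4 we assume that a solution $(x^*,s^*)$ exists. It is used only in the proofs. Dividing $b$ and $c$ by a large number $M$ divides the solutions by $M$, so we may suppose that

$$\sum_j(x_j^*+s_j^*)\le\delta. \tag{4}$$

The choice of $M$ is explained in §4.

Introduce two more variables $x_0,s_0$. Let $\Lambda$ be the space of vectors $z=(x_0,x;s_0,s)$ such that

$$A(x-s_0e)=x_0b,\qquad s-s_0e-Q(x-s_0e)-x_0c\in\operatorname{range}A^T. \tag{5}$$

It contains $(1,x^*;0,s^*)$ and $(0,e;1,e)$ and has dimension $n+2$. By elimination we write it as the kernel of an $n\times(2n+2)$ matrix $C$ of rank $n$. We index the coordinates by $z_k=x_k$ and $z_{\bar k}=s_k$ for $0\le k\le n$, and put $\bar{\bar k}=k$. From (5),

$$\sum_{k=1}^n z_kz_{\bar k}=x^TQx\ge0\qquad\text{if } z\in\Lambda,\ z_0=z_{\bar0}=0. \tag{6}$$

A *trial point* of *level* $\mu$ is a positive vector $z$ with $z_0=1$ and $z_kz_{\bar k}=\mu$ for $0\le k\le n$. It need not lie in $\Lambda$. We store only the ratios $\rho_k=z_k/z_{\bar k}$. They determine the level and the squares of the coordinates:

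$$\mu=1/\rho_0,\qquad z_k^2=\mu\rho_k,\qquad z_{\bar k}^2=\mu/\rho_k.$$

The *error* of $z$ is the distance from $e$ to the space $\Lambda/z$. We call $z$ *accurate* if $\mu\le1$ and its error is at most $\sigma$. Multiplying the ratios of an accurate point by factors in $[1-\delta,1+\delta]$ increases its error by at most $3\delta$.

A *basis* is a set $B$ of $n$ indices with $C_B$ nonsingular. It describes $\Lambda$ by equations $w_i=\sum_{j\notin B}t_{ij}w_j$ for $i\in B$, where each $t_{ij}$ is, up to sign, a ratio of minors of $C$. The corresponding coefficients for $\Lambda/z$ are $T_{ij}=t_{ij}z_j/z_i$. With $\operatorname{vol}(B)=|\det C_B|\prod_{i\in B}z_i$, Cramer's rule gives

$$|T_{ij}|=\operatorname{vol}(B-i+j)/\operatorname{vol}(B). \tag{7}$$

Call $B$ *reduced* if all $|T_{ij}|\le2$. In that case no basis has volume above $(2n)^n\operatorname{vol}(B)$.

A reduced basis is found as follows (compare Knuth, *Linear Multilinear Algebra* 17, 1985). Apply Gaussian elimination to $C\operatorname{diag}(z)$, pivoting in each successive row on an entry of largest modulus. The normalized rows have entries of modulus at most 1, so the pivot columns have at least $1/n!$ of the largest volume. Then exchange $i$ for $j$ as long as some $|T_{ij}|>2$. By (7) there are at most $\log_2n!$ exchanges. The eliminations can be done on $C$ itself, and the comparisons need only the numbers $z_i^2$.

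For any basis, the error of $z$ is at most $\max_i|1-\sum_jT_{ij}|$, as is seen by putting $w_j=1$ for $j\notin B$. Conversely, if $B$ is reduced and the error is at most $4\delta$, then

$$\Big|1-\sum_{j\notin B}T_{ij}\Big|\le4\delta(2n+5)\le28n\delta\qquad(i\in B). \tag{8}$$

## §3. Matrices of Type (K, Γ).

By a *monomial* we mean a function $a\theta^\alpha$ of $\theta>0$, with $a>0$ and $\alpha\in\{0,\frac12,1\}$. For positive functions $l_j,u_j$ put

$$\Phi_k(\theta)=\max\{h_k:\ Ah=0,\ -l_j(\theta)\le h_j\le u_j(\theta)\text{ for all } j\}. \tag{9}$$

We say that $A$ is *of type* $(K,\Gamma)$ if the following holds for every $k$ and every choice of monomials $l_j,u_j$: the half-line $\theta>0$ splits into at most $K$ intervals, on each of which $\Phi_k$ is zero or is within a factor $\Gamma$ of a monomial. Multiplying columns of $A$ by positive numbers does not change its type.

We shall use one simple fact repeatedly. Distinct monomials agree at one point at most. Hence an expression built by maxima and minima from $p$ monomials and zero has $O(p^2)$ pieces, each a monomial or zero.

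Let $z$ be an accurate trial point of level $\mu$. There is $v\in\Lambda$ with $v_0=1$ and $\|v/z-e\|\le3\sigma$. Write $v=(1,x;\theta,s)$. Then $\theta\le2$ and $\theta/2\le x_ks_k\le2\theta$. Put

$$\hat x=x^*+\theta e,\qquad \hat s=s^*+\theta e,\qquad g=x-\hat x.$$

By (3) and (5), $Ag=0$ and $s-\hat s-Qg\in\operatorname{range}A^T$. Thus $(x-\hat x)\cdot(s-\hat s)=g^TQg$. By (4), $\hat x\cdot\hat s\le3n\theta$. Therefore

$$x\cdot\hat s+\hat x\cdot s+g^TQg=x\cdot s+\hat x\cdot\hat s\le5n\theta. \tag{10}$$

All terms on the left are nonnegative, so

$$\hat x\le10n\,x,\qquad \hat s\le10n\,s. \tag{11}$$

These estimates have two consequences.

**Lemma 1.** *Put $Jw=(w_0;\ w_0+w_{\bar0},\dots,w_n+w_{\bar n})$. If $z$ is accurate, then $\|w\|\le N\|Jw\|$ for all $w\in\Lambda/z$. In particular $J$ maps $\Lambda/z$ bijectively onto $\mathbb R^{n+2}$.*

*Proof.* The vectors $a=(1,x^*;0,s^*)/z$ and $a'=\mu(0,e;1,e)/z$ lie in $\Lambda/z$. By (11) their norms are at most $11n$. Let $\|Jw\|\le1$, so that $|w_0|\le1$ and $|w_{\bar0}|\le2$.

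The vector $f=w-w_0a-w_{\bar0}a'$ has $f_0=f_{\bar0}=0$ and $|f_k+f_{\bar k}|\le67n$. Applying (6) to $fz$ gives $\sum f_kf_{\bar k}\ge0$. Hence

$$\|f\|^2\le\sum_k(f_k+f_{\bar k})^2\le n(67n)^2,$$

and $\|w\|\le67n^{3/2}+33n\le N$. ∎

**Lemma 2.** *Let $A$ be of type $(K,\Gamma)$, and put $G=6N\Gamma$. Then $(0,1]$ splits into $O(n^2K)$ intervals with the following property. For each interval there are monomials $a_i\mu^{\alpha_i}$, with $\alpha_0=0$ and $\alpha_{\bar i}=1-\alpha_i$, such that every accurate trial point whose level $\mu$ lies in the interval has $z_i$ within a factor $G$ of $a_i\mu^{\alpha_i}$ for all $i$.*

*Proof.* In (9) take

$$l_j(\theta)=\min\Big(x_j^*+\theta,\ \sqrt{\theta/q_j}\Big),\qquad u_j(\theta)=\min\Big(\frac{\theta}{s_j^*+\theta},\ \sqrt{\theta/q_j}\Big),$$

reading division by zero as $+\infty$. Put $H_k(\theta)=x_k^*+\theta+\Phi_k(\theta)$.

By (10), $g/(5n)$ is feasible in (9). Hence $x_k\le5nH_k(\theta)$. Conversely, let $h$ be feasible in (9). Then $\hat x+h\ge0$, and (10) and Cauchy's inequality give

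$$s\cdot(\hat x+h)=\hat x\cdot s+\hat s\cdot h+g^TQh\le(5+1+\sqrt5)\,n\theta\le9n\theta.$$

Hence $H_k(\theta)\le9n\theta/s_k\le18nx_k$. Passing from $\theta$ to $\mu$ changes each $l_j$ and $u_j$, and therefore $H_k$, by a factor at most 2. It follows that $z_k$ is within a factor $72n\le N$ of $H_k(\mu)$.

Now replace the sums $x_j^*+\theta$ and $s_j^*+\theta$ in $l_j,u_j$ by maxima. This changes $\Phi_k$ by a factor at most 2, and it makes all the bounds monomials on each of $O(n)$ intervals. On each of these apply the definition of type, for every $k$. Finally replace the sum of three terms in $H_k$ by their maximum.

We obtain $O(n^2K)$ intervals on which every $H_k$ is within a factor $6\Gamma$ of a monomial. The remaining coordinates are given by $z_0=1$ and $z_{\bar k}=\mu/z_k$. ∎

## §4. The Quadratic Problem.

We start from $z=e$, which is accurate by (4), because $(1,x^*+e;1,s^*+e)\in\Lambda$. A *round* consists of the three steps below. It begins at an accurate point, and it either solves (3) or ends at another accurate point.

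**The short step.** Let $w\in\Lambda/z$ satisfy

$$Jw=(1;\ 2-\sigma,\dots,2-\sigma). \tag{12}$$

Compare $w$ with a point of $\Lambda/z$ within $\sigma$ of $e$. Lemma 1 gives $\|w-e\|\le\sigma+3N\sigma\le4N\sigma$. Consequently

$$w_0=1,\qquad w_{\bar0}=1-\sigma,\qquad |w_kw_{\bar k}-(1-\sigma)|\le16N^2\sigma^2.$$

Replace each $\rho_k$ by $\rho_kw_k/w_{\bar k}$. The new trial point $z^+$ has level $(1-\sigma)\mu$. The vector $wz$ lies in $\Lambda$, and coordinates $k$ and $\bar k$ of $wz/z^+$ both equal $\sqrt{w_kw_{\bar k}/(1-\sigma)}$. So $z^+$ has error at most $32N^2\sigma^2\le\delta$.

We carry out this step approximately. For a reduced basis, (12) is a square system in the nonbasic coordinates of $w$. Its entries have modulus at most 4, and by Lemma 1 its inverse has norm at most $N$. Thus $O(\log N)$ binary digits of each $T_{ij}$ suffice to find the factors $w_k/w_{\bar k}$ with relative error at most $\delta$. These digits are found by bisection from the sign and the square of $T_{ij}$. The resulting point, again called $z$, is accurate and has error at most $4\delta$.

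**The long step.** Find a reduced basis $B$ for $z$, and form a graph on the $2n+2$ indices. Whenever $|T_{ij}|\ge\delta$, join $i$ to $j$ and also $\bar i$ to $\bar j$. The map $i\mapsto\bar i$ permutes the components of this graph.

**Lemma 3.** *A component $E$ which contains neither $0$ nor $\bar0$ satisfies $E=\bar E$.*

*Proof.* Otherwise let $\chi$ be $1$ on $E$, $-1$ on $\bar E$, and $0$ elsewhere. Then $J\chi=0$. Let $w\in\Lambda/z$ agree with $\chi$ outside $B$. For $i\in B$,

$$\chi_i-w_i=\chi_i\Big(1-\sum_jT_{ij}\Big)+\sum_jT_{ij}(\chi_i-\chi_j).$$

The nonzero terms of the last sum have $|T_{ij}|<\delta$. With (8) this gives $\|w-\chi\|\le34n\delta$. Lemma 1 then gives $\|w\|\le68nN\delta<\frac12$, which is incompatible with $\|\chi\|=1$. ∎

The graph also supplies short approximations. Along an edge arising from $T_{ij}$, the number $z_i/z_j=z_{\bar j}/z_{\bar i}$ is within a factor $1/\delta$ of $|t_{ij}|$. So for any $i,j$ in one component, $z_i/z_j$ is within a factor $\delta^{-2n-1}$ of a product $\pi$ of at most $2n+1$ ratios of minors of $C$. If $(z_i/z_j)^2$ is known, then $O(n\log N)$ bisections produce a binary fraction $d$, with $O(n\log N)$ digits, such that

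$$1-\delta\le\frac{\pi d}{z_i/z_j}\le1+\delta. \tag{13}$$

If $0$ and $\bar0$ lie in the same component, the long step does nothing. Otherwise put $\beta_i=0$ on the component of $0$, $\beta_i=1$ on the component of $\bar0$, and $\beta_i=\frac12$ elsewhere. Then $\beta_{\bar i}=1-\beta_i$, and $|T_{ij}|<\delta$ whenever $\beta_i\ne\beta_j$. Define

$$\lambda=\max\left\{(|T_{ij}|/\delta)^{1/(\beta_i-\beta_j)}:\ i\in B,\ j\notin B,\ \beta_i>\beta_j\right\}, \tag{14}$$

an empty maximum being zero. Thus $0\le\lambda<1$, and $\lambda^2$ is found by rational operations and comparisons.

*Suppose that $\lambda=0$.* Define $w\in\Lambda$ by its nonbasic coordinates. If $\beta_j>0$, take $w_j=0$. If $\beta_j=0$, take for $w_j$ the approximation (13) to $z_j=z_j/z_0$.

A basic index with $\beta_i>0$ then has $w_i=0$, because $t_{ij}=0$ whenever $\beta_j=0$. A basic index with $\beta_i=0$ has, by (8),

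$$w_i/z_i\ge1-28n\delta-3(n+2)\delta>0.$$

Hence $w\ge0$, $w_0>0$, $w_{\bar0}=0$, and $w_kw_{\bar k}=0$ for all $k$. The vector $w/w_0$ gives a solution of (3), and we stop.

*Suppose that $\lambda>0$.* Replace each $z_i$ by $z_i\lambda^{\beta_i}$. This is a trial point of level $\lambda\mu$, and we know the squares of its ratios. The coefficient $T_{ij}$ is multiplied by $\lambda^{\beta_j-\beta_i}$. Those with $\beta_i=\beta_j$ do not change. By (14), the others still have modulus at most $\delta$, and one of them now has modulus exactly $\delta$.

Each sum $\sum_jT_{ij}$ therefore changes by at most $2(n+2)\delta$. By (8) the new point has error at most $34n\delta$. The basis is still reduced, and the graph keeps its old edges. It gains an edge between components with different values of $\beta$, together with the mirror image of that edge. By Lemma 3, these edges connect $0$ to $\bar0$.

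**The rounding step.** Unless we have stopped, $k$ and $\bar k$ now lie in one component for every $k$. Replace each $\rho_k=z_k/z_{\bar k}$ by its approximation (13). The error is then at most $37n\delta\le\sigma$.

Over a round the level is multiplied by at most

$$(1-\sigma)/(1-\delta)^2\le1-\sigma/2. \tag{15}$$

So the round ends at an accurate point. The same factor bounds the change of level from the start of one long step to the start of the next.

**The number of rounds.** Fix one of the intervals of Lemma 2. For a basis $B$ put

$$V_B=|\det C_B|\prod_{i\in B}a_i,\qquad \alpha(B)=\sum_{i\in B}\alpha_i.$$

At accurate points with level in this interval, $\operatorname{vol}(B)$ is within a factor $G^n$ of $V_B\mu^{\alpha(B)}$. The exponent $\alpha(B)$ takes at most $2n+1$ values $d$. For each of them let $W_d$ be the largest $V_B$ with $\alpha(B)=d$. Put

$$\Omega=(2n)^nG^{4n}/\delta.$$

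Remove all levels at which two of the numbers $W_d\mu^d$ are within a factor $\Omega$. Distinct exponents differ by at least $\frac12$, so we remove $O(n^2)$ intervals, each of logarithmic length at most $4\log\Omega$. By (15), only $O(n^2\sigma^{-1}\log\Omega)$ long steps start in them.

There remain $O(n^2)$ intervals. On each such interval $I$, one term $W_d\mu^d$ exceeds all the others by a factor greater than $\Omega$. We claim that at most one long step starts in $I$.

Suppose that one does, with reduced basis $B$. Since $B$ is reduced,

$$V_B\mu^{\alpha(B)}\ge(2n)^{-n}G^{-2n}W_d\mu^d.$$

This forces $\alpha(B)=d$, and so $V_B\ge(2n)^{-n}G^{-2n}W_d$. By (7), at *every* accurate point with level in $I$ the coefficients of this basis satisfy

$$|T_{ij}|<(2n)^nG^{4n}/\Omega=\delta\qquad\text{whenever }\alpha_i\ne\alpha_j. \tag{16}$$

Hence $\alpha$ is constant on the components of the graph. Since $\alpha_0=0$ and $\alpha_{\bar0}=1$, the indices $0$ and $\bar0$ lie in different components. On all other components Lemma 3 gives $\alpha=\frac12$. Thus $\beta=\alpha$.

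The long step now either stops with a solution or reaches an accurate point at which (16) fails. The level of that point lies below $I$, and the next long step starts lower still. This proves the claim.

Summing over the intervals of Lemma 2, we find that the algorithm stops after at most $K\,n^{O(1)}\log(2\Gamma)$ rounds.

**The length of the numbers.** Each round uses polynomially many operations. At its end every $\rho_k$ has the form $\pi d$ of (13), whose length is polynomial in the input length and does not depend on the number of earlier rounds. Within a round we need only short products, bisections and Gaussian elimination. The last is strongly polynomial (Edmonds, *J. Res. Nat. Bur. Standards* 71B, 1967).

It remains to choose $M$. Consider the polyhedron of pairs $(x,s)$ satisfying (3) without its last condition. Fixing the zero coordinates of one solution gives a face consisting of solutions, so some solution is a vertex. For rational input, Cramer's rule and Hadamard's inequality then give a suitable $M$ of polynomial length, in polynomially many operations on the input numerators and denominators.

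For real input, treat $M$ as an indeterminate larger than every real number. By (13), all quantities are rational functions of $M$ of polynomial degree, so each operation can be simulated by polynomially many real operations. Any finite part of this run agrees with the run for all sufficiently large real $M$. The bound on the number of rounds therefore still holds. At the end, substitute a value of $M$ beyond Cauchy's root bound for the numerators and denominators of the answer.

We have proved the following theorem.

**Theorem 1.** *Let $A$ be of type $(K,\Gamma)$, and let (1) have an optimal solution. The algorithm finds an exact solution of (3) in at most $K\,(m+n)^{O(1)}\log(2\Gamma)$ arithmetic operations and comparisons, for arbitrary real $b$, $c$ and $q\ge0$. It need not know $K$ or $\Gamma$. On rational input all its numbers have polynomial length.*

If bounds for $K$ and $\Gamma$ are known, the algorithm also decides whether an optimum exists. Limit the rounds and bisections to the numbers found above. Report that there is no optimum if a limit is exceeded, a step cannot be carried out, or the output violates (3).

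## §5. The Case of Bounded Circuits.

An *elementary vector* is a nonzero $g\in\ker A$ of minimal support. The *circuit imbalance* $\kappa(A)$ is the largest ratio $|g_i/g_j|$ of nonzero entries of an elementary vector, or 1 if $\ker A=0$. Let $\kappa^*(A)$ be its infimum over all positive rescalings of the columns. For a nonzero integer matrix, Cramer's rule bounds $\kappa(A)$ by the largest modulus of a minor. In particular $\kappa(A)=1$ if $A$ is totally unimodular.

Every $h\in\ker A$ is a sum of at most $n$ elementary vectors whose nonzero entries have the same signs as the corresponding entries of $h$ (Rockafellar, *The elementary vectors of a subspace of $R^N$*, 1969). If $h$ is feasible in (9), so is each summand. Hence $\Phi_k$ is zero or is within a factor $n\kappa(A)$ of

$$\max_g\ \min\big(\{u_j:g_j>0\}\cup\{l_j:g_j<0\}\big),$$

where $g$ runs over the elementary vectors with $g_k>0$. This expression involves only $2n$ monomials, so $A$ is of type $(O(n^2),\,n\kappa(A))$. Since rescaling the columns preserves type, Theorem 1 gives the following.

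**Theorem 2.** *If (1) has an optimal solution, one can be found in $(m+n)^{O(1)}\log(2\kappa^*(A))$ arithmetic operations and comparisons, whatever $b$, $c$ and $q\ge0$ may be. For totally unimodular $A$, problem (1) is solvable in strongly polynomial time.*

## §6. The Generalized Network Case.

When the columns have two arbitrary entries, $\kappa^*(A)$ is unbounded and a different argument is needed.

**Theorem 3.** *If each column of $A$ has at most two nonzero entries, then $A$ is of type $(K,\Gamma)$ with $K$ and $\Gamma$ polynomial in $n$. Hence (1) is solvable in strongly polynomial time.*

We first turn (9) into a flow problem. Since $h=0$ is feasible, we may require $h_k\ge0$. Splitting each other variable into its positive and negative parts gives a problem

$$\max\{f_k:\ A'f=0,\ 0\le f\le u'\}$$

with monomial bounds and at most two nonzero entries per column.

Write each column as $a\,e_v+a'e_w$ with $a,a'\ne0$, where $e_v,e_w$ are unit vectors and $v=w$ is allowed. We use the standard doubling (see Hochbaum, *Oper. Res. Lett.* 32, 2004). Replace each row $v$ by two rows $v^+,v^-$, and replace the column by two columns with the same bound:

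$$-|a|\,e_{v^{-\operatorname{sgn}a}}+|a'|\,e_{w^{\operatorname{sgn}a'}},\qquad |a|\,e_{v^{\operatorname{sgn}a}}-|a'|\,e_{w^{-\operatorname{sgn}a'}}.$$

A solution of the old system, used on both copies, solves the new one. The average of the two copies in a new solution solves the old one. So the maximum on one copy of column $k$ lies between $\Phi_k$ and $2\Phi_k$.

After rescaling, each new column is an arc with a positive *gain*. The flow entering the arc is bounded by a monomial, its *capacity*, and arrives multiplied by the gain. The equations say that flow is conserved at every node.

Cut the chosen copy of $k$ into two arcs with its capacity. One goes from its tail to a new *sink*, with gain 1. The other goes from a new *source* to its head, with the old gain. Let $\ell\le4n$ be the number of arcs.

For a flow within the capacities, conserved at all other nodes, let $\xi$ be the amount leaving the source and $\eta$ the amount reaching the sink. Put

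$$F=\max\{\eta:\xi=\eta\},\qquad F_+=\max\{\eta:\xi\le\eta\},\qquad F_-=\max\{\xi:\eta\le\xi\}.$$

Up to a constant multiple and a factor 2, $F$ equals $\Phi_k$. Moreover

$$\tfrac12\min(F_+,F_-)\le F\le\min(F_+,F_-). \tag{17}$$

For the left inequality, take the segment between flows attaining $F_+$ and $F_-$. It contains a flow with $\xi=\eta$, and $\xi+\eta\ge\min(F_+,F_-)$ all along it.

Reversing the arcs, inverting the gains and measuring each flow at the other end of its arc turns $F_-$ into a quantity of the form $F_+$. It therefore suffices to approximate $F_+$.

By a *walk* we mean a directed walk with between 1 and $\ell$ arcs. Its gain $\gamma(P)$ is the product of the gains along it. An occurrence in $P$ of an arc with capacity $a\theta^\alpha$ has *exponent* $\alpha$. Its *value* is $a$ times the gain of the final part of $P$ that begins with this occurrence. Let $D_\alpha(P)$ be the least value of an occurrence with exponent $\alpha$, or $\infty$ if there is none. Then

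$$D(P)=\min_\alpha D_\alpha(P)\,\theta^\alpha$$

is the most that $P$ can deliver if each occurrence separately respects its capacity.

The *profile* of $P$ is $(\gamma,D_0,D_{1/2},D_1)$. It does not depend on $\theta$. Call $P$ *maximal* if its profile is maximal, in the componentwise order, among the walks with the same endpoints.

**Lemma 4.** *The maximal walks with given endpoints have at most $(\ell^2+1)^3$ different profiles.*

*Proof.* For each exponent, record the arc and the position of an occurrence of least value, or record that there is none. There are at most $(\ell^2+1)^3$ records. We show that two maximal walks $P,P'$ with the same record have the same profile.

Both walks can be cut at their start, at their end, or just before a recorded occurrence. To each such cut assign the gain of the final part of $P'$ divided by the gain of the final part of $P$. This ratio is $\gamma(P')/\gamma(P)$ at the start and 1 at the end. At the occurrence recorded for $\alpha$ it is $D_\alpha(P')/D_\alpha(P)$.

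If these ratios are all equal, they equal 1 and the profiles agree. Otherwise, after interchanging $P$ and $P'$ if necessary, the ratio at the start is not the smallest. Let $r$ be the smallest. Follow $P'$ up to a cut with ratio $r$, and follow $P$ from there on. This gives a walk $P''$ of the same length as $P$ or $P'$, and

$$\gamma(P'')=\gamma(P')/r>\gamma(P).$$

An occurrence with exponent $\alpha$ in the first part of $P''$ has value at least $D_\alpha(P')/r\ge D_\alpha(P)$. An occurrence in the second part has the value it had in $P$. So $P$ is not maximal, a contradiction. ∎

Let $S$ be the largest of zero and the numbers

$$D(P)\Big(1-\frac1{\gamma(P)}\Big),\qquad \min\Big\{\gamma(P')\,D(R)\Big(1-\frac1{\gamma(R)}\Big),\ D(P')\Big\}. \tag{18}$$

Here $P$ is a walk from source to sink with $\gamma(P)>1$, $R$ is a closed walk with $\gamma(R)>1$, and $P'$ is a walk from the endpoint of $R$ to the sink. Each number in (18) is the surplus $\eta-\xi$ of a flow carried by the walks named in it. Put

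$$\Psi=\max\Big\{S,\ \max_{\gamma(P)\ge1}D(P),\ \max_{\gamma(P)<1}\min\Big(D(P),\ \frac{S}{1/\gamma(P)-1}\Big)\Big\}, \tag{19}$$

where $P$ runs over walks from source to sink. We claim that

$$\Psi/(3\ell)\le F_+\le\ell^2\,\Psi. \tag{20}$$

Each term of (19) is delivered, or exceeded, by a flow with $\xi\le\eta$ carried by at most three walks. For the last term, the loss on $P$ is covered by adding a flow of surplus $S$. An arc occurs at most $3\ell$ times in these walks, so the flow is within the capacities after division by $3\ell$. This proves the left inequality.

For the right inequality we use the decomposition theorem for flows with gains (Goldberg, Plotkin and Tardos, *Math. Oper. Res.* 16, 1991). It says that a nonnegative flow, conserved except at our source and sink, is a sum of at most $\ell$ such flows, each of one of three kinds:

1. a flow on a simple path from source to sink;
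2. a flow on a simple cycle of gain greater than 1, together with a simple path from that cycle to the sink;
3. a flow which delivers nothing to the sink.

Decompose a flow attaining $F_+$. Every part is within the capacities, so its surplus is at most $S$. The total surplus is nonnegative, so no part has a loss $\xi-\eta$ greater than $\ell S$.

A path of gain less than 1 therefore delivers at most $\min\big(D(P),\ \ell S/(1/\gamma(P)-1)\big)\le\ell\Psi$. Every other part delivers at most $\Psi$. This proves (20).

The expressions in (18) and (19) do not decrease when a walk is replaced by one with the same endpoints and a larger profile. So only maximal profiles need be used. By Lemma 4, $\Psi$ is then built by maxima and minima from zero and polynomially many monomials, and it has polynomially many pieces. With (17), (20) and Theorem 1, this proves Theorem 3. ∎

Upper bounds on the variables cause no difficulty. To impose $x_j\le U$, add the equation $x_j+x_j'=U$ with $x_j'\ge0$. If $x_j$ occurs in two old rows, replace it by $U-x_j'$ in one of them. There are still at most two nonzero entries per column.

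**Corollary 1.** *Let $d\ge0$, and let each inequality of $A^Ty\le c$ involve at most two variables. If the problem*

$$\text{minimize }\sum_i\left(\tfrac12d_iy_i^2-b_iy_i\right)\quad\text{subject to }A^Ty\le c \tag{21}$$

*has an optimum, then an optimal solution and its multipliers can be found in strongly polynomial time.*

*Proof.* Apply Theorem 3 to the problem

$$\text{minimize } c\cdot x+\sum_{d_i>0}\frac{(w_i^+)^2+(w_i^-)^2}{2d_i}\quad\text{subject to } Ax+w^+-w^-=b,\quad x,w^\pm\ge0,$$

where $w_i^\pm$ are absent if $d_i=0$. Its conditions (3) give $w_i^\pm=d_i\max(\pm y_i,0)$. They therefore reduce to

$$Ax+dy=b,\qquad x\ge0,\qquad A^Ty\le c,\qquad x\cdot(c-A^Ty)=0.$$

These are the optimality conditions for (21). ∎

## §7. The Inverse Power Case with Several Resources.

We return to the problem of Thrall's §6, with exponent one. Let there be $m$ resources, in amounts $b_i>0$. A unit of resource $i$ has effect $a_{ij}\ge0$ at location $j$, and each resource has a positive effect somewhere. For given $p_j,r_j>0$ the problem is

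$$\text{minimize }\sum_{j=1}^n\frac{p_jr_j}{r_j+\sum_ia_{ij}x_{ij}}\quad\text{subject to }\sum_jx_{ij}=b_i,\ x\ge0. \tag{22}$$

Thrall's formula (37) solves the case $m=1$, $a_{1j}=1$.

Although (22) is not quadratic, the square roots of its multipliers solve a problem of the form (21), namely

$$\text{minimize }\sum_i\tfrac12b_iu_i^2+\sum_j\left(\tfrac12r_jv_j^2-\sqrt{p_jr_j}\,v_j\right)\quad\text{subject to }\sqrt{a_{ij}}\,v_j\le u_i. \tag{23}$$

This problem is feasible and its objective is positive definite, so it has an optimum. Its multipliers $\lambda_{ij}\ge0$ vanish on slack constraints and satisfy

$$b_iu_i=\sum_j\lambda_{ij},\qquad r_jv_j+\sum_i\sqrt{a_{ij}}\,\lambda_{ij}=\sqrt{p_jr_j}. \tag{24}$$

If $v_j\le0$, the second equation gives some $\lambda_{ij}>0$. The first then gives $u_i>0$, contrary to $u_i=\sqrt{a_{ij}}\,v_j$. So all $v_j$ are positive, and hence all $u_i$ are positive.

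Put $x_{ij}=\lambda_{ij}/u_i$. The equations (24) become

$$\sum_jx_{ij}=b_i,\qquad v_j^2=\frac{p_jr_j}{\left(r_j+\sum_ia_{ij}x_{ij}\right)^2}.$$

The derivative of the objective of (22) with respect to $x_{ij}$ is thus $-a_{ij}v_j^2$. It is at least $-u_i^2$, with equality when $x_{ij}>0$. Since the objective is convex, $x$ is optimal. The operation count in Corollary 1 holds for real data by Theorem 1, so we have the following result.

**Corollary 2.** *Given the square roots $\sqrt{a_{ij}}$ and $\sqrt{p_jr_j}$, an exact minimizing vector for (22) can be found by a number of real arithmetic operations and comparisons polynomial in $m$ and $n$.*
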